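\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{The}{Theorem}
\theoremstyle{definition}
\newtheorem{Def}[The]{Definition}
\newtheorem{Rem}[The]{Remark}
\numberwithin{equation}{section}
\numberwithin{The}{section}

\newcommand{\RV}{\mathrm{RV}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\vol}{\operatorname{vol}}

\begin{document}
\title{Short Proofs for Operator Regularly Varying Densities and Multivariate Liouville Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li \cite{Li2023} showed that operator regular variation passes from a density to its distribution, when the scaling function has negative index and the limiting density is locally bounded. We prove this theorem in full by summing a geometric series over the dilates of one shell. A separate argument of a few lines shows that a multivariate Liouville distribution with regularly varying driving function is regularly varying under any diagonal scaling with positive exponents, on the cone where the limiting measure is locally finite. The further assertion in \cite{Li2023}, that this limit holds on all Borel sets bounded away from the origin, is false for some driving functions. We prove it under a condition that is necessary and sufficient.
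\end{abstract}

\section{Introduction}
\label{S1}

Operator regular variation is a model for heavy tails whose weight depends on the direction \cite{MS01, BE07}. It requires that the measures $\mathbb{P}(X\in t^EB)/V(t)$ converge vaguely as $t\to\infty$, where $X$ is a random vector, $E$ is a matrix and $V$ is a regularly varying function. Since a distribution is often known only through its density, one would like to verify this property from the density. For scalar scaling, de Haan and Resnick \cite{HR1987} gave such a criterion. Li extended it to positive-definite $E$ \cite[Theorem 2.4]{Li2023} and applied the extension to multivariate Liouville distributions \cite[Theorem 3.2]{Li2023}.

The purpose of this paper is to simplify the proofs of these two results. The proof of the density criterion in \cite{Li2023} has four steps. It reduces $E$ to a diagonal matrix with entries $\lambda_i$, introduces the gauge $\sum_i|x_i|^{1/\lambda_i}$, obtains a power bound from Karamata's representation, and integrates a power of the gauge region by region. The only later proof known to us \cite[Theorem 2.5]{Li2025}, which allows slowly varying factors in a diagonal scaling, follows the last three steps. The proof in Section \ref{S2} needs none of the four. It uses a bound for the rescaled density on one compact shell, and the inequality $V(2t)\le qV(t)$ with $q<1$.

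In Section \ref{S3} we treat Liouville distributions directly. The density criterion does not apply to them in general, because their limiting densities need not be locally bounded. In fact, the conclusion of \cite[Theorem 3.2]{Li2023}, which is stated for every Borel set bounded away from $0$, can fail (Remark \ref{examples}), so it has to be qualified. Theorem \ref{Liouville} gives, for every regularly varying driving function, vague convergence on the largest open part of the orthant where the limiting measure is locally finite. Theorem \ref{allBorel} gives the statement for all Borel sets bounded away from $0$ in exactly the cases where it is true.

The tools are not new. Summation over dyadic blocks is a standard device in univariate regular variation \cite{BGT1987}. Covering space by the dilates of a shell under an expansive matrix is standard in anisotropic harmonic analysis \cite{Bownik03}, and nested ellipsoids play a related role in the treatment of heavy tails in \cite{BE07}. The plan of applying dominated convergence to rescaled densities is that of \cite{HR1987, Li2023}, and the pointwise limit in Section \ref{S3} was computed in \cite{Li2023}. Under scalar scaling, Liouville vectors can also be handled as scale mixtures of Dirichlet vectors \cite{BN17}.

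We write $V\in\RV_{-\rho}$ if $V$ is measurable, eventually positive, and $V(ty)/V(t)\to y^{-\rho}$ as $t\to\infty$ for each $y>0$. Section \ref{S2} uses only this definition. Section \ref{S3} uses three classical properties of a function $L\in\RV_0$.
\begin{itemize}
\item[(U)] $L(ty)/L(t)\to1$ uniformly for $y$ in compact subsets of $(0,\infty)$ \cite[Theorem 1.2.1]{BGT1987}.
\item[(P)] For each $\delta>0$ there is $u_0$ such that $L(v)/L(u)\le 2\max\{(v/u)^{\delta},(v/u)^{-\delta}\}$ for $u,v\ge u_0$ \cite[Theorem 1.5.6]{BGT1987}.
\item[(K)] For $p>0$, $\int_u^\infty r^{-p-1}L(r)\,dr\sim u^{-p}L(u)/p$ as $u\to\infty$ \cite[Proposition 1.5.10]{BGT1987}.
\end{itemize}

\section{Operator regular variation from densities}
\label{S2}

For a real $d\times d$ matrix $E$ and $t>0$, let $t^E=\exp(E\log t)$, so that $(st)^E=s^Et^E$ and $\det t^E=t^{\tr(E)}$. We assume that the eigenvalues of $E$ have positive real parts, which is the case for every positive-definite matrix. Then $2^{-E}$ has spectral radius less than $1$, and its powers tend to $0$. Fix any norm $\|\cdot\|$ on $\mathbb{R}^d$ and any $\epsilon>0$, and let $R_\epsilon=\{x:\|x\|\ge\epsilon\}$.

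\begin{Def}[\cite{Li2023}]
Let $V\in\RV_{-\rho}$. A density $f$ on $\mathbb{R}^d$ is operator regularly varying on $R_\epsilon$, with index $E$, scaling function $V$ and limit $\lambda$, if
\begin{equation}
\label{ft}
f_t(x):=\frac{t^{\tr(E)}f(t^Ex)}{V(t)}\to\lambda(x),\qquad t\to\infty,
\end{equation}
uniformly on compact subsets of $R_\epsilon$.
\end{Def}

The next result contains \cite[Theorem 2.4]{Li2023}.

\begin{The}\rm
\label{density}
Suppose that the density $f$ of $X$ satisfies \eqref{ft} uniformly on compact subsets of $R_\epsilon$, where $V\in\RV_{-\rho}$, $\rho>0$, and $\lambda$ is locally bounded. Then $\lambda$ is integrable on $R_\epsilon$, and
\[
\frac{\mathbb{P}(X\in t^EB)}{V(t)}\to\int_B\lambda(x)\,dx
\]
uniformly over all Borel sets $B\subseteq R_\epsilon$.
\end{The}

\noindent
{\sl Proof.} Let $T=2^E$, with operator norm $\|T\|$, and let $K=\{y:\epsilon\le\|y\|\le\epsilon\|T\|\}$. Fix $q\in(2^{-\rho},1)$. Since $K$ is a compact subset of $R_\epsilon$ and $V(2t)/V(t)\to2^{-\rho}$, there are $M$ and $t_0$ such that
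\begin{equation}
\label{two}
f_t\le M\ \mbox{on}\ K\quad\mbox{and}\quad 0<V(2t)\le qV(t),\qquad\mbox{for all}\ t\ge t_0.
\end{equation}

Let $x\in R_\epsilon$. Since $T^{-k}x\to0$, there is a largest $k\ge0$ for which $y=T^{-k}x$ lies in $R_\epsilon$. Then $\|y\|\le\|T\|\,\|T^{-1}y\|<\epsilon\|T\|$, so $y\in K$ and $x\in T^kK$. Because $t^Ex=(2^kt)^Ey$, we obtain from \eqref{two}, for all $t\ge t_0$,
\[
f_t(x)=2^{-k\tr(E)}\,\frac{V(2^kt)}{V(t)}\,f_{2^kt}(y)\le Mq^k\,2^{-k\tr(E)}.
\]
The functions $f_t$, $t\ge t_0$, are therefore dominated on $R_\epsilon$ by
\[
H=M\sum_{k=0}^\infty q^k\,2^{-k\tr(E)}\,\mathbf{1}_{T^kK}.
\]
As $\vol(T^kK)=2^{k\tr(E)}\vol(K)$, we have $\int H\,dx=M\vol(K)/(1-q)<\infty$. By dominated convergence, $\lambda$ is integrable on $R_\epsilon$ and $\int_{R_\epsilon}|f_t-\lambda|\,dx\to0$. Finally, $\mathbb{P}(X\in t^EB)/V(t)=\int_Bf_t\,dx$ by a linear change of variables.
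\hfill $\Box$

\begin{Rem}
\begin{enumerate}
\item The condition $\rho>0$ is implicit in \cite{Li2023}, where the proof chooses $0<\gamma<\rho$, and it is explicit in \cite{Li2025}. It cannot be dropped; see Remark \ref{examples} (3).
\item The proof uses only pointwise convergence in \eqref{ft} and the two bounds \eqref{two}. The matrix $E$ need not be symmetric or diagonalizable.
\item The limit $\lambda$ need not be positive. Hence the theorem applies to a density on a closed cone invariant under all $t^E$, such as $\mathbb{R}^d_+$ for diagonal $E$: extend $f$ and $\lambda$ by zero.
\end{enumerate}
\end{Rem}

\section{Operator scaling of multivariate Liouville distributions}
\label{S3}

Let $a_1,\dots,a_d>0$, and write $a=\sum_{i}a_i$, $|x|=\sum_ix_i$ and $w(x)=\prod_ix_i^{a_i-1}$. Throughout this section $X$ is a Liouville vector \cite{Gupta87}; that is, it has density $\kappa\,g(|x|)w(x)$ on $(0,\infty)^d$, for a driving function $g\ge0$ and a constant $\kappa>0$. All measures below are regarded as measures on $\mathbb{R}^d_+=[0,\infty)^d$ with no mass on the boundary. By homogeneity, the integral of $w$ over $\{|x|\le r\}$ is a constant multiple of $r^a$. This gives Liouville's formula: there is $c>0$ such that, for all measurable $\phi\ge0$,
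\begin{equation}
\label{polar}
\int_{\mathbb{R}^d_+}\phi(|x|)w(x)\,dx=c\int_0^\infty\phi(r)r^{a-1}dr.
\end{equation}
Suppose that $g(u)=u^{-\beta}L(u)$ with $L\in\RV_0$. Since the density is integrable, \eqref{polar} and (P) force $\beta\ge a$. Equality is possible, for instance when $L(u)\sim(\log u)^{-2}$, and we allow it.

Let $E$ be diagonal with entries $\alpha_1,\dots,\alpha_d>0$, and put
\[
\alpha=\max_i\alpha_i,\quad \alpha_0=\min_i\alpha_i,\quad J=\{i:\alpha_i=\alpha\},\quad s(x)=\sum_{i\in J}x_i.
\]
The scaling function is
\[
V(t)=\kappa\,g(t^\alpha)\,t^{\sum_i\alpha_ia_i}=\kappa\,t^{-\rho}L(t^\alpha),\qquad \rho=\alpha\beta-\sum_i\alpha_ia_i\ge\alpha(\beta-a)\ge0.
\]
The limit considered in \cite[Theorem 3.2]{Li2023}, with $\kappa$ absorbed in $V$, is
\begin{equation}
\label{limit}
\mu_t(B):=\frac{\mathbb{P}(X\in t^EB)}{V(t)}\ \to\ \mu(B):=\int_Bs(x)^{-\beta}w(x)\,dx\in[0,\infty].
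\end{equation}

\begin{The}\rm
\label{Liouville}
Let $g\in\RV_{-\beta}$ and $\alpha_1,\dots,\alpha_d>0$. Then \eqref{limit} holds for every Borel set $B\subseteq\mathbb{R}^d_+$ bounded away from $0$ such that either $\mu(B)=\infty$ or
\begin{equation}
\label{moment}
\int_B(s^\delta+s^{-\delta})\,d\mu<\infty\quad\mbox{for some}\ \delta>0.
\end{equation}
In particular:
\begin{enumerate}
\item $\mu_t\to\mu$ vaguely on the cone $\mathcal{C}=\{x\in\mathbb{R}^d_+:s(x)>0\}$.
\item If $\rho>0$, then \eqref{limit} holds for every Borel set on which $s$ is bounded away from $0$ and the coordinates $x_i$, $i\notin J$, are bounded. When the $\alpha_i$ are equal and $\beta>a$, this covers all Borel sets bounded away from $0$.
\end{enumerate}
\end{The}

\noindent
{\sl Proof.} Let $s_t(x)=t^{-\alpha}|t^Ex|=\sum_it^{\alpha_i-\alpha}x_i$, which decreases to $s(x)$ as $t\to\infty$. A change of variables gives
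\begin{equation}
\label{ht}
\mu_t(B)=\int_Bh_t\,d\mu,\qquad h_t=\Big(\frac{s}{s_t}\Big)^{\beta}\,\frac{L(t^\alpha s_t)}{L(t^\alpha)}.
\end{equation}
By (U), $h_t\to1$ pointwise on $(0,\infty)^d$. Fatou's lemma yields
\begin{equation}
\label{Fatou}
\liminf_{t\to\infty}\mu_t(B)\ge\mu(B)\quad\mbox{for every Borel set}\ B,
\end{equation}
which settles the case $\mu(B)=\infty$.

Now assume \eqref{moment}, where we may decrease $\delta$ so that $\delta\le\beta$. For $t\ge1$ we have $t^\alpha s_t(x)\ge t^{\alpha_0}|x|$, and this tends to infinity uniformly on $B$. Hence (P) and $s_t\ge s$ give, for all large $t$,
\[
h_t\le2s^\beta\big(s_t^{-\beta+\delta}+s_t^{-\beta-\delta}\big)\le2(s^\delta+s^{-\delta})\quad\mbox{on}\ B,
\]
and \eqref{limit} follows by dominated convergence.

Since $w$ is locally integrable, \eqref{moment} holds for all Borel subsets of a compact subset of $\mathcal{C}$, which proves (1). For (2), let $a_J=\sum_{i\in J}a_i$. Then $\beta>a_J$: either $a_J<a\le\beta$, or the $\alpha_i$ are equal and $\beta-a_J=\rho/\alpha>0$. If $s\ge\epsilon$ on $B$, then by \eqref{polar} in the variables $x_i$, $i\in J$, the integral in \eqref{moment} is at most a constant times $\int_\epsilon^\infty(r^\delta+r^{-\delta})r^{a_J-\beta-1}dr$. This is finite for $\delta<\beta-a_J$.
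\hfill $\Box$

\begin{Rem}
The cone $\mathcal{C}$ cannot be enlarged. Since $\beta\ge a_J$, the integral of $r^{a_J-\beta-1}$ diverges at $0$, so every neighborhood of a point with $s(x)=0$ has infinite $\mu$-measure. For unequal exponents, Theorem \ref{Liouville} is thus a statement of regular variation with a closed cone removed, a setting developed in \cite{LRR14}.
\end{Rem}

Only the sets of finite measure that violate \eqref{moment} remain. Whether \eqref{limit} holds for all of them depends on $L$. Let $b(t)=t^{\rho/(\beta-a)}$ if $\beta>a$, and $b(t)=\infty$ if $\beta=a$. In both cases $b(t)\ge t^\alpha$ for $t\ge1$.

\begin{The}\rm
\label{allBorel}
Let $g\in\RV_{-\beta}$ and $\alpha_1,\dots,\alpha_d>0$. Then \eqref{limit} holds for every Borel set $B\subseteq\mathbb{R}^d_+$ bounded away from $0$ if and only if there is $M$ such that, for all large $t$,
\begin{equation}
\label{window}
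L(u)\le ML(t^\alpha)\quad\mbox{for all real}\ u\ \mbox{with}\ t^{\alpha_0}\le u\le b(t).
\end{equation}
\end{The}

\noindent
{\sl Proof.} Assume \eqref{window}. In view of \eqref{Fatou}, it suffices to bound $\limsup\mu_t(B)$ when $\mu(B)<\infty$ and $|x|\ge\epsilon>0$ on $B$. Fix $N>1$. By (U), for large $t$ the bound \eqref{window} extends, with $2M$ in place of $M$, to $\epsilon t^{\alpha_0}\le u\le Nb(t)$. So \eqref{ht} gives $h_t(x)\le2M$ whenever $x\in B$ and $|t^Ex|\le Nb(t)$, and therefore
\[
\mu_t(B)\le\int_B\min\{h_t,2M\}\,d\mu+\frac{\mathbb{P}(|X|>Nb(t))}{V(t)}.
\]
By bounded convergence, the first term has a limit that is at most $\mu(B)$. The second term is zero if $\beta=a$. If $\beta>a$, then by \eqref{polar}, (K) and $b(t)^{a-\beta}=t^{-\rho}$, it is asymptotic to
\[
\frac{c\,N^{a-\beta}}{\beta-a}\,\frac{L(Nb(t))}{L(t^\alpha)}\le\frac{2Mc}{\beta-a}\,N^{a-\beta}.
\]
Letting $t\to\infty$ and then $N\to\infty$ proves \eqref{limit}.

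Conversely, if no $M$ satisfies \eqref{window}, there are $1\le t_n\to\infty$ and real $u_n$ with $t_n^{\alpha_0}\le u_n\le b(t_n)$ and $L(u_n)\ge4^nL(t_n^\alpha)$. Let $Q=[1,2]^d$ and $Q_n=t_n^{-E}(u_nQ)$. The lower bound on $u_n$ gives $|x|\ge1$ on $Q_n$. A change of variables and the upper bound on $u_n$ give
\[
\mu(Q_n)=t_n^{\rho}\,u_n^{a-\beta}\mu(Q)\ge\mu(Q).
\]
Cut from the box $Q_n$ a box $B_n$ with $\mu(B_n)=2^{-n}\mu(Q)$. Then $B=\bigcup_{n\ge1}B_n$ is bounded away from $0$, and $\mu(B)\le\mu(Q)<\infty$. On $Q_n$ we have $s/s_{t_n}\ge1/(2d)$ and $t_n^\alpha s_{t_n}\in[du_n,2du_n]$. By (U), $h_{t_n}\ge(2d)^{-\beta}4^n/2$ on $Q_n$ for large $n$. Hence
\[
\mu_{t_n}(B)\ge(2d)^{-\beta}\,2^{n-1}\mu(Q)\to\infty,
\]
and \eqref{limit} fails for $B$.
\hfill $\Box$

\begin{Rem}
\label{examples}
\begin{enumerate}
\item Condition \eqref{window} holds for all choices of the $\alpha_i$ if $L(u)$ eventually lies between two positive multiples of $(\log u)^p$, $p\in\mathbb{R}$. Indeed, if $\beta>a$, then $\log u$ is comparable to $\log t$ in \eqref{window}. If $\beta=a$, then integrability forces $p<-1$, so $(\log u)^p$ decreases. The case $p=0$ includes the inverted Dirichlet distributions, for which $g(u)=(1+u)^{-\beta}$.

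\item Suppose that the $\alpha_i$ are not all equal, that $\beta>a$, and that
\[
g(u)=(1+u)^{-\beta}\exp\big(-\sqrt{\log(1+u)}\big).
\]
This positive continuous function meets all the hypotheses of \cite[Theorem 3.2]{Li2023}. However,
\[
\frac{L(t^{\alpha_0})}{L(t^\alpha)}\sim\exp\big((\sqrt{\alpha}-\sqrt{\alpha_0})\sqrt{\log t}\big)\to\infty,
\]
so \eqref{limit} fails for some $B$ bounded away from $0$. We may take $u_n=t_n^{\alpha_0}$ in the proof above. The boxes $B_n$ then lie in $[0,2]^d$ and accumulate only on $\{s=0\}$, so $B$ is even bounded, with $\mu(\partial B)=0$.

\item Let $d=a_1=\alpha_1=\beta=1$, and let $L(u)=(\log u)^{-3+\sin\log\log u}$ for large $u$. Then $L\in\RV_0$ because $uL'(u)/L(u)\to0$, and $g$ is integrable at infinity because $L(u)\le(\log u)^{-2}$. Condition \eqref{window} fails along $\log\log t=2\pi n-\pi/2$ and $\log\log u=2\pi n+\pi/2$. The symmetrized density of $X$ thus satisfies the hypotheses of Theorem \ref{density}, except that $\rho=0$, and the convergence asserted there fails for some Borel set.
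\end{enumerate}
\end{Rem}

\section{Concluding remarks}
\label{S4}

The passage from a density to its distribution rests on one cancellation. Dilation by $2^E$ multiplies the volume of a shell by $2^{\tr(E)}$, and multiplies the bound on the rescaled density by $q\,2^{-\tr(E)}$. The bounds on the masses of successive shells thus form a geometric series, whatever their shapes, and no coordinates adapted to $E$ are needed.

For Liouville distributions, the inequality $s_t\ge s$ turns a univariate bound on the driving function into a majorant. Regular variation of the driving function is enough for vague convergence on $\mathcal{C}$. Convergence on all Borel sets bounded away from the origin can involve the driving function at different powers of $t$, and \eqref{window} is the exact comparison between these values that it requires.

\end{document}
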